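# Non-Stationary Limits of the Multiplicative Update Algorithm for Regularized Nonnegative Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao and Tan stated that the multiplicative update (MU) algorithm for nonnegative matrix factorization with $\ell_1$ or elastic-net regularization converges to the set of stationary points for a broad class of divergences. We determine exactly when this is true within the $\alpha$-$\beta$ family ($\alpha\neq0$). Stationarity is defined by directional derivatives, and the data may contain zeros whenever the divergence permits them. Among the $\beta$-divergences, the statement fails precisely for $0<\beta<1$ and $\beta=3/2$. Among the $\alpha$-divergences, it fails precisely for the Hellinger distance.

For $0<\beta<1$, we construct $3\times3$ data with zeros on which an open set of positive initializations leads to limits with a negative partial derivative. For the Hellinger distance with equal $\ell_1$ weights and no Tikhonov term, we consider rank $K$ and i.i.d. initialization on a family of $n\times n$ diagonal matrices. The probability of a stationary limit tends to $K!/K^K$ as $n\to\infty$. The example for $\beta=3/2$ uses constant initial matrices. For all non-exceptional divergences in the family, the whole sequence of iterates converges to a stationary point.

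## I. Introduction

Nonnegative matrix factorization (NMF) approximates a data matrix $V\in\mathbb R_+^{F\times N}$ by a product $WH$, where $W\in\mathbb R_+^{F\times K}$ and $H\in\mathbb R_+^{K\times N}$. The factors are usually found by minimizing a divergence between $V$ and $WH$, often with regularizers. The MU algorithm [2]–[5] does this for many divergences. It keeps the factors positive and does not increase the objective.

Monotonicity alone does not show that the limit is stationary. Zhao and Tan [1, Theorem 1] stated that it suffices to place positive $\ell_1$ weights on both factors, which amounts to adding a constant to each denominator of the update. Their statement covers every nonnegative $V$, every positive initialization and every $h$-divergence. This class includes the $\alpha$-, $\beta$- and $\alpha$-$\beta$ divergences with $\alpha\ne0$. They also asked whether the conclusion extends to second-order stationarity. We show that even the first-order conclusion has exceptions, and we find all of them in these families.

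### A. Related Works

Most guarantees for the MU algorithm concern a modified method. Lin [6] changed the step. Takahashi et al. [7], Cohen and Leplat [8], and Hood and Schein [9] keep all entries above a positive threshold. The last of these works covers the $\alpha$-$\beta$ family.

The analysis in [1] uses no threshold. It follows the block majorization-minimization framework of [10], and it was later applied to sparse $\beta$-NMF in [11]. However, the surrogate in [1] is constructed at positive points, while the proof evaluates it at a limit point that may have zero entries. Hien and Gillis [12] observed that the theory of [10] does not apply to the unthresholded Kullback–Leibler update. Numerical evidence of non-stationary behavior of unregularized updates appears in [13], [14]. We know of no earlier counterexample to [1, Theorem 1] for these divergences.

To show that a limit exists, we use the Łojasiewicz method [15], [16]. Versions adapted to the boundary of the orthant were recently developed for Bregman methods [17], [18] and, in square-root coordinates, for an iteration in information theory [19]. Existence of the limit is an auxiliary step here. Our subject is whether that limit is stationary.

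### B. Motivations and Main Contributions

The $\beta$-divergences with $\beta\in[0,1/2]$ are customary in audio, and those with $\beta\in[1,2]$ are used in hyperspectral unmixing [11]. It therefore matters whether the difficulty at the boundary affects only the proof in [1] or the algorithm itself. We obtain three results.

1. **Failure on an open set (Theorem 1).** Let $0<\beta<1$ and fix any regularization weights allowed in [1]. For suitable bidiagonal data, an open set of positive initializations yields limits at which raising a single entry decreases the objective at a linear rate. This persists under small perturbations of the nonzero data.
2. **Failure from random initializations (Theorem 2).** For the Hellinger distance with equal $\ell_1$ weights and no Tikhonov term, we compute the limiting probability of stationarity on a family of large diagonal matrices. It equals $K!/K^K$, which is below $0.0004$ for $K=10$.
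3. **An exact classification (Theorem 3).** For $\alpha$-$\beta$ divergences with $\alpha\ne0$, stationarity can fail in just two situations. Either the data contain zeros and the larger exponent of the divergence lies in $(0,1)$, or the smaller exponent equals $1/2$.

All our non-stationary limits have zeros in $WH$, and the objective is not differentiable there. We do not treat nonseparable $h$-divergences or the case $\alpha=0$.

### C. Notations

We write $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$ and $x_-=(-x)_+$. Inequalities and square roots act entrywise, and $\|\cdot\|$ is the Euclidean norm. We put $Z=(W,H)$ and $y_{ij}=(WH)_{ij}$, and we call $(i,j)$ a *cell*. A generic entry of $Z$ is denoted by $z_e$. The letters $c$ and $C$ denote positive constants that do not depend on the iteration and may change from line to line. Lemmas T-1 to T-3 are in Appendix D.

## II. Problem Formulation

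### A. Definition of the Divergences

For $\sigma>0$, let $h(\sigma,\zeta)=(\sigma^\zeta-1)/\zeta$ if $\zeta\ne0$, and let $h(\sigma,0)=\log\sigma$. Since $h(\sigma,\zeta)=\int_1^\sigma s^{\zeta-1}ds$, this function is increasing in $\sigma$ and nondecreasing in $\zeta$.

**Definition 1** ($\alpha$-$\beta$ divergences [5]). For real $\zeta_1\ne\zeta_2$ and $v,y>0$, let
$$d(v\|y)=\frac1{\zeta_1-\zeta_2}\int_v^y\left(s^{\zeta_1-1}-v^{\zeta_1-\zeta_2}s^{\zeta_2-1}\right)ds\ \ge 0 .$$
Values at $v=0$ or $y=0$ are defined by limits. The value $d(0\|y)$ is finite for $y>0$ exactly when $\zeta_1>\max\{\zeta_2,0\}$. In that case, we call $V\ge0$ *admissible* if it has no zero row or column. Otherwise, we call $V$ admissible if $V>0$.

**Remark 1** (Special cases). The parameters of [5] are $\alpha=\zeta_1-\zeta_2$ and $\beta=\zeta_2$. The usual $\beta$-divergence has $(\zeta_1,\zeta_2)=(\beta,\beta-1)$, and the $\alpha$-divergence has $(\zeta_1,\zeta_2)=(1,1-\alpha)$. The Hellinger distance $2(\sqrt v-\sqrt y)^2$ has $(\zeta_1,\zeta_2)=(1,1/2)$.

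Throughout, $V$ is admissible and
$$a=\max\{\zeta_1,\zeta_2\},\qquad b=\min\{\zeta_1,\zeta_2\}.$$
The loss in a cell then has the form
$$d_{ij}(y):=d(v_{ij}\|y)=\mu_{ij}h(y,a)-\nu_{ij}h(y,b)+\text{const},$$
where $\mu_{ij}>0$ and $\nu_{ij}\ge0$. We have $\nu_{ij}=0$ exactly when $v_{ij}=0$. Also, $d_{ij}(0)=\infty$ exactly when $v_{ij}>0$ and $b\le0$.

### B. Optimization Problem

As in [1], fix $\lambda_1,\tilde\lambda_1>0$ and $\lambda_2,\tilde\lambda_2\ge0$. The problem is to minimize
$$\ell(Z)=\sum_{i,j}d_{ij}(y_{ij})+\sum_{i,k}\left(\lambda_1w_{ik}+\lambda_2w_{ik}^2\right)+\sum_{k,j}\left(\tilde\lambda_1h_{kj}+\tilde\lambda_2h_{kj}^2\right)$$
over $Z\ge0$. Its sublevel sets are bounded.

## III. Algorithms

### A. Multiplicative Updates

At a positive point $Z$, define
$$s^+_{ik}=\sum_j\mu_{ij}y_{ij}^{a-1}h_{kj},\qquad s^-_{ik}=\sum_j\nu_{ij}y_{ij}^{b-1}h_{kj},$$
$$A_{ik}=w_{ik}\left(s^+_{ik}+\lambda_1+2\lambda_2w_{ik}\right),\qquad B_{ik}=w_{ik}s^-_{ik}.$$
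The $W$-step of [1, Proposition 2] is
$$w_{ik}^+=r_{ik}w_{ik},\qquad r_{ik}=\left(\frac{B_{ik}}{A_{ik}}\right)^{\gamma},\qquad \gamma=\frac1{\vartheta_2-\vartheta_1},\tag{1}$$
where
$$\vartheta_1=\min\{b,1\},\qquad \vartheta_2\ge\max\{a,\,1,\,2\operatorname{sgn}\lambda_2\}.\tag{2}$$
We call $r_{ik}$ the *multiplier* of $w_{ik}$. The $H$-step uses the transposed formulas, with weights $\tilde\lambda_1,\tilde\lambda_2$ and a corresponding exponent $\tilde\gamma$.

Starting from $Z^0>0$, one iteration takes $Z^t=(W^t,H^t)$ to $(W^{t+1},H^t)$ and then to $Z^{t+1}$. All these points are positive. Every entry satisfies $z_e\,\partial\ell/\partial z_e=A_e-B_e$, so an updated entry increases exactly when its partial derivative is negative.

**Remark 2** (Exponents). Equality in (2) gives the standard algorithm, and a larger $\vartheta_2$ damps it. We use the value of $\vartheta_1$ from [3], [4] and [1, Appendix B]. The rule printed in [1, Appendix A] gives a different value when $b>0$ and $b\neq1$.

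### B. The Surrogate Function

The next bound is known [1], [4]. We include its proof because we will also use its remainder.

**Proposition 1.** *For positive $Z$ and $W'$, with $r_{ik}=w'_{ik}/w_{ik}$,*
$$\ell(W',H)\le\ell(Z)+\sum_{i,k}\big[A_{ik}h(r_{ik},\vartheta_2)-B_{ik}h(r_{ik},\vartheta_1)\big].\tag{3}$$
*Consequently, $\ell\le\ell(Z)$ on the segment from $Z$ to the point produced by (1).*

*Proof.* Fix a cell, and put $p_k=w_{ik}h_{kj}/y_{ij}$ and $\bar r=\sum_kp_kr_{ik}$. The change in $h(y_{ij},\zeta)$ is $y_{ij}^\zeta h(\bar r,\zeta)$. Monotonicity in $\zeta$ and Jensen's inequality give
$$h(\bar r,a)\le\sum_kp_kh(r_{ik},\vartheta_2),\qquad h(\bar r,b)\ge\sum_kp_kh(r_{ik},\vartheta_1).$$
The penalty on $w_{ik}$ changes by $\lambda_1w_{ik}h(r_{ik},1)+2\lambda_2w_{ik}^2h(r_{ik},2)$. Summing and using (2) gives (3). The right side of (3) is convex in $W'$, equals $\ell(Z)$ at $W$, and is minimized by (1). ∎

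## IV. Convergence Analysis

### A. Preliminaries

Since $\ell$ need not be differentiable on the boundary, we use the notion of stationarity in [10].

**Definition 2.** Suppose $\ell(Z)<\infty$. For $\Delta=(\Delta_W,\Delta_H)$ with $Z+\Delta\ge0$, let
$$\ell'(Z;\Delta)=\liminf_{s\downarrow0}\frac{\ell(Z+s\Delta)-\ell(Z)}s .$$
The point $Z$ is *stationary* if $\ell'(Z;\Delta)\ge0$ for all such $\Delta$. It is *blockwise stationary* if this holds whenever $\Delta_W=0$ or $\Delta_H=0$.

Where $\ell$ is differentiable, both notions agree with the definition in [1] and with the KKT conditions.

**Proposition 2.** *For every admissible $V$ and every $Z^0>0$, the sequence $Z^t$ converges to a point $Z^*$ with $\ell(Z^*)<\infty$.*

*Proof.* See Appendix A. ∎

To describe the limit, we separate the cells where the loss has slope $-\infty$. Put
$$\Sigma=\{(i,j):v_{ij}>0,\ y^*_{ij}=0\}\quad\text{if }b<1,$$
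and put $\Sigma=\emptyset$ if $b\ge1$. Let $\ell_0$ be $\ell$ with the terms $d_{ij}$, $(i,j)\in\Sigma$, omitted.

**Proposition 3.** *Suppose that $a\ge1$ or $V>0$.*

*(a) If $(i,j)\in\Sigma$, then row $i$ of $W^*$ and column $j$ of $H^*$ vanish.*

*(b) The function $\ell_0$ is continuously differentiable near $Z^*$ in the orthant. Its partial derivatives at $Z^*$ are nonnegative, and they vanish at the positive entries of $Z^*$.*

*(c) If $b<1/2$, then $\Sigma=\emptyset$.*

*Proof.* See Appendix B. ∎

Proposition 3 covers all admissible data unless
$$\max\{\zeta_2,0\}<\zeta_1<1.\tag{4}$$
Under (4), a cell with $v_{ij}=0$ has a loss proportional to $y^a$, with $0<a<1$. Its slope at zero is $+\infty$, and it can hold entries of the factors near zero.

A *maximal rectangle* is a nonempty product $I\times J$ on which $V$ is positive, such that no row or column can be added without including a zero of $V$. Choose maximal rectangles $I_k\times J_k$ for $k\in[K]$. Call $w_{ik}$ *free* if $i\in I_k$, and call $h_{kj}$ free if $j\in J_k$. The other entries are *locked*. Let $\mathcal F$ be the face of the orthant on which all locked entries vanish.

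**Proposition 4.** *Assume (4). Let $\mathcal M\subset\mathcal F$ be a nonempty compact set with the following properties.*

*(i) The function $\ell$ is constant on $\mathcal M$ and strictly larger at all other points of $\mathcal F$ near $\mathcal M$.*

*(ii) On $\mathcal M$, we have $y_{ij}>0$ whenever $v_{ij}>0$, and no column of $W$ or row of $H$ vanishes.*

*Then, for every $\epsilon>0$, there is a nonempty open set of positive initializations from which all iterates and half-iterates stay within distance $\epsilon$ of $\mathcal M$, and all locked entries tend to zero. The same open set works for all data sufficiently close to $V$ with the same zeros.*

*Proof.* See Appendix C. ∎

### B. Main Results

Proposition 4 imposes no condition on the derivatives in the locked directions. The first theorem uses this fact.

**Theorem 1.** *Assume (4), which includes the $\beta$-divergences with $0<\beta<1$. Fix the regularization weights, the exponents in (2), and $\Gamma>0$. Let $K=3$. There are $u_1,u_2,u_3>0$ and a nonempty open set $\mathcal O$ of positive initializations such that, for*
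$$V=\begin{pmatrix}u_1&1&0\\0&u_2&1\\0&0&u_3\end{pmatrix}$$
*and every $Z^0\in\mathcal O$, the limit satisfies*
$$w^*_{12}=0,\qquad -\infty<\frac{\partial\ell}{\partial w_{12}}(Z^*)<-\Gamma .$$
*Here the derivative is one-sided. The conclusion persists under small perturbations of the five positive entries of $V$.*

*Proof.* The rectangles $\{1\}\times\{1,2\}$, $\{2\}\times\{2,3\}$ and $\{2,3\}\times\{3\}$ are maximal. Their face $\mathcal F$ consists of the pairs
$$W=\begin{pmatrix}w_{11}&0&0\\0&w_{22}&w_{23}\\0&0&w_{33}\end{pmatrix},\qquad H=\begin{pmatrix}h_{11}&h_{12}&0\\0&h_{22}&h_{23}\\0&0&h_{33}\end{pmatrix}.$$
On the subface where $h_{23}=0$, the objective separates as
$$f_1(w_{11},h_{11},h_{12})+f_2(w_{22},h_{22})+f_3(w_{23},w_{33},h_{33}),$$
and $f_k$ depends on $u_1,u_2,u_3$ only through $u_k$. Each $f_k$ is lower semicontinuous and coercive. Let $\mathcal M_k$ be its compact set of minimizers, and put $\mathcal M=\mathcal M_1\times\mathcal M_2\times\mathcal M_3$.

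*Step 1: the minimizers for large $u_k$.* Up to an additive constant,
$$f_k=\bar f_k-\frac{u_k^{a-b}}{a-b}\,h(y_{kk},b),$$
where $\bar f_k\ge0$ does not depend on $u_k$. Given $L>0$, fix a positive point with $y_{kk}=L+1$. For large $u_k$, its value is smaller than that of every point with $y_{kk}\le L$. Thus $y_{kk}=w_{kk}h_{kk}\to\infty$ uniformly on $\mathcal M_k$ as $u_k\to\infty$.

The function $d(1\|y)$ is either infinite at zero or has slope $-\infty$ there. Hence all variables of $f_k$ are positive on $\mathcal M_k$ when $u_k$ is large.

Multiplying column $k$ of $W$ by a scalar and dividing row $k$ of $H$ by that scalar preserves $WH$. Optimality under this rescaling gives
$$\sum_i\left(\lambda_1w_{ik}+2\lambda_2w_{ik}^2\right)=\tilde\lambda_1h_{kk}+2\tilde\lambda_2h_{kk}^2,\qquad k=2,3.$$
A bound on $h_{kk}$ would therefore bound $y_{kk}$. So $h_{kk}\to\infty$ uniformly on $\mathcal M_k$ for $k=2,3$.

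*Step 2: choosing the data.* Define
$$g=\lambda_1+d'_{12}(y_{12})h_{22},\qquad \tilde g=\tilde\lambda_1+d'_{23}(y_{23})w_{22}.$$
On $\mathcal M$, optimality in $h_{12}$ and $w_{23}$ gives
$$d'_{12}(y_{12})w_{11}=-\tilde\lambda_1-2\tilde\lambda_2h_{12},\qquad d'_{23}(y_{23})h_{33}=-\lambda_1-2\lambda_2w_{23}.$$
The second identity implies $w_{23}h_{33}=y_{23}<v_{23}=1$. Therefore, on $\mathcal M$,
$$g\le\lambda_1-\tilde\lambda_1\frac{h_{22}}{w_{11}},\qquad \tilde g\ge\tilde\lambda_1-\frac{w_{22}}{h_{33}}\left(\lambda_1+\frac{2\lambda_2}{h_{33}}\right).$$
First fix $u_1$ large enough for Step 1. Next choose $u_2$ so large that $g<-\Gamma-1$ on $\mathcal M$. Finally choose $u_3$ so large that $\tilde g>\tilde\lambda_1/2$ on $\mathcal M$.

*Step 3: the limit.* On $\mathcal F$ near $\mathcal M$, we have $\partial\ell/\partial h_{23}\ge\tilde g>0$. Since $\mathcal M$ is the set of minimizers with $h_{23}=0$, hypothesis (i) of Proposition 4 holds. Step 1 gives hypothesis (ii). Apply that proposition with a small $\epsilon$.

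Since $d'_{13}>0$ and $w_{32}=0$ on $\mathcal M$, every positive point within distance $\epsilon$ of $\mathcal M$ satisfies
$$\frac{\partial\ell}{\partial h_{23}}\ge\tilde g+d'_{33}(y_{33})w_{32}\ge\frac{\tilde\lambda_1}4 .$$
The quantity $s^-$ for $h_{23}$ is bounded there. Its multiplier is thus at most $\big(C/(C+\tilde\lambda_1/4)\big)^{\tilde\gamma}<1$, and $h^*_{23}=0$.

The locked entries also vanish in the limit, so row 2 of $H^*$ is $(0,h^*_{22},0)$. Raising $w_{12}$ from zero therefore changes only the cell $(1,2)$. It follows that
$$\frac{\partial\ell}{\partial w_{12}}(Z^*)=g(Z^*)<-\Gamma$$
when $\epsilon$ is small. The bounds on $g$ and $\tilde g$ have strict margins and depend continuously on the positive data. The conclusion therefore also holds for nearby data. ∎

**Remark 3** (The mechanism). The entry $h_{23}$ tends to zero geometrically, while $y_{13}$ tends to zero much faster. The term $y_{13}^{a-1}h_{23}$ keeps $\partial\ell/\partial w_{12}$ positive at every iterate. At the limit, this term is absent. Checking the sign of this derivative along the iterates does not reveal the failure.

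**Remark 4** (Weighted divergences). The statement in [1] also covers weighted divergences. A block-diagonal mask makes $n$ copies of this example evolve independently. Suppose the initial entries are i.i.d. with a density that is positive on $(0,\infty)$. Then each copy starts in $\mathcal O$ with some probability $\pi_0>0$. The probability of a blockwise stationary limit is at most $(1-\pi_0)^n$.

The second example needs no mask, and its limiting failure probability can be computed exactly.

**Theorem 2.** *Take the Hellinger distance with $\lambda_1=\tilde\lambda_1=2\varepsilon>0$, $\lambda_2=\tilde\lambda_2=0$ and the standard exponents $\gamma=\tilde\gamma=2$. Fix $K$ and a positive nonincreasing sequence $(v_i)$ such that*
$$v_1>\dots>v_K>\max\{v_{K+1},\varepsilon^2\}.$$
*Let $V=\operatorname{diag}(v_1,\dots,v_n)$. Draw the entries of $W^0$ and $H^0$ independently from a fixed density on $(0,\infty)$ with finite mean. Then*
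$$\lim_{n\to\infty}\Pr\left(Z^*\text{ is stationary}\right)=\frac{K!}{K^K}.$$

*Proof.* List the factors as $n\times K$ matrices by setting $X^{2t}=W^t$ and $X^{2t+1}=(H^t)^{\mathsf T}$. For $m\ge1$, the updates become
$$x^{m+1}_{ik}=\frac{q^m_{ik}\,v_i\,x^m_{ik}}{(\omega^m_k)^2},\qquad q^m_{ik}=\frac{x^{m-1}_{ik}x^m_{ik}}{\sum_lx^{m-1}_{il}x^m_{il}},\qquad \omega^m_k=\varepsilon+\sum_ix^m_{ik}.\tag{5}$$
We say that index $i$ *selects* $k$ if $x^m_{il}/x^m_{ik}\to0$ as $m\to\infty$ for every $l\ne k$.

*Step 1: the first $K$ selections are asymptotically independent and uniform.* Put $\rho=1+\sqrt2$. For fixed $i$ and $k\ne l$, let
$$\xi_m=\log\frac{x^m_{ik}}{x^m_{il}},\qquad g_m=\log\frac{\omega^m_k}{\omega^m_l},\qquad L_m=\xi_{m-1}+\rho\xi_m.$$
Equation (5) gives $\xi_{m+1}=\xi_{m-1}+2\xi_m-2g_m$. Since $\rho^2=2\rho+1$, it follows that $L_{m+1}=\rho(L_m-2g_m)$. The sequence $g_m$ is bounded, so
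$$\rho^{1-m}L_m\longrightarrow L_\infty:=L_1-2\sum_{m\ge1}\rho^{1-m}g_m .$$
The numbers $\chi_m=\rho^{-m}\xi_m$ satisfy $\chi_m=\rho^{-2}(\rho^{1-m}L_m-\chi_{m-1})$. They therefore converge to $L_\infty/(1+\rho^2)$. In particular, $L_\infty>0$ implies $\xi_m\to\infty$.

We next bound the series. By (5), the column sums $\eta^m_k=\omega^m_k-\varepsilon$ satisfy
$$\eta^{m+1}_k\le\frac{v_1\eta^m_k}{(\eta^m_k+\varepsilon)^2}\le\min\left\{\frac{v_1}{\eta^m_k},\ \frac{v_1\eta^m_k}{\varepsilon^2},\ \frac{v_1}{4\varepsilon}\right\}.$$
As $n\to\infty$, the law of large numbers gives $g_1\to0$ and $\eta^1_k\to\infty$ in probability. The first two bounds then give $\eta^m_k\to0$, and hence $g_m\to0$, in probability for each fixed $m\ge2$. The third bound gives $|g_m|\le\log(1+v_1/(4\varepsilon^2))$ for all $m\ge2$. Consequently, $\sum_m\rho^{1-m}|g_m|\to0$ in probability.

Now $L_1=S_{ik}-S_{il}$, where
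$$S_{ik}=\log w^0_{ik}+\rho\log h^0_{ki}.$$
These scores are i.i.d., with a continuous distribution independent of $n$. With probability tending to one, each $i\in[K]$ therefore selects $\arg\max_kS_{ik}$. These $K$ maximizers are independent and uniform on $[K]$. They are all distinct with probability $K!/K^K$.

*Step 2: a criterion for stationarity.* Put
$$\omega_k=\varepsilon+\sum_jh^*_{kj},\qquad\tilde\omega_k=\varepsilon+\sum_iw^*_{ik},\qquad\Omega_k=\omega_k\tilde\omega_k.$$
Call $i$ *inactive* if $y^*_{ii}=0$. By Proposition 3(a), row $i$ of $W^*$ and column $i$ of $H^*$ then vanish. Suppose a direction has entries $\delta_k\ge0$ in this row and $\tilde\delta_k\ge0$ in this column. Their contribution to $\ell'(Z^*;\Delta)$ is
$$2\sum_k\left(\omega_k\delta_k+\tilde\omega_k\tilde\delta_k\right)-4\Big(v_i\sum_k\delta_k\tilde\delta_k\Big)^{1/2}.$$
The entries belonging to the other, active indices contribute a nonnegative amount by Proposition 3(b).

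If $v_i\le\min_k\Omega_k$, the displayed expression is nonnegative by the AM–GM inequality and subadditivity of the square root. If $v_i>\Omega_k$, it is negative for $\delta_k=1/\omega_k$ and $\tilde\delta_k=1/\tilde\omega_k$, with all other entries zero. Hence
$$Z^*\text{ is stationary}\iff v_i\le\min_k\Omega_k\ \text{ for every inactive }i.\tag{6}$$

*Step 3: stationarity is equivalent to distinct selections.* We need two consequences of (5).

- **(S1)** If $w^*_{ik}+h^*_{ki}>0$, then both entries are positive and $\Omega_k\le v_i$. Indeed, $w^*_{ik}\le v_ih^*_{ki}/\omega_k^2$ and $h^*_{ki}\le v_iw^*_{ik}/\tilde\omega_k^2$.
- **(S2)** If $i$ selects $k$, then $w^*_{il}=h^*_{li}=0$ for $l\ne k$, and $\Omega_k\ge v_i$. Indeed, the iterates are bounded, and $q^m_{ik}\to1$ gives $x^{m+2}_{ik}/x^m_{ik}\to v_i^2/\Omega_k^2$.

Assume that every $i\in[K]$ selects a component.

Suppose first that these selections are distinct. If $i\le K$ selects $k$, then $\Omega_k\ge v_i>\varepsilon^2$. Hence some $j$ has $w^*_{jk}+h^*_{kj}>0$. By (S1), $j$ is active and $v_j\ge v_i$, so $j\le i$. By (S2), $j$ selects $k$, and therefore $j=i$. Thus all indices in $[K]$ are active and every $\Omega_k\ge v_K$. By (6), the limit is stationary.

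Suppose instead that $i<j\le K$ both select $k$. Then $\Omega_k\ge v_i>v_j$, so $j$ is inactive by (S1) and (S2). Some component $l$ is selected by no index in $[K]$. The same two facts give
$$\Omega_l\le\max\{\varepsilon^2,v_{K+1}\}<v_j.$$
By (6), the limit is not stationary. Step 1 now completes the proof. ∎

**Remark 5** (The stabilizing constant). For large $n$, the first steps make all column sums small. The constant $\varepsilon$ then dominates the denominators and hides which components are already in use. The leading indices make their selections during this period, and later iterations cannot undo a collision.

We can now determine the exact range of the guarantee. Below, a property holds *always* if it holds for all dimensions, all admissible data and all positive initializations.

**Theorem 3.** *Fix $\zeta_1\ne\zeta_2$, the regularization weights, and the exponents in (2).*

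*(a) The limit is always blockwise stationary if and only if (4) fails.*

*(b) The limit is always stationary if and only if (4) fails and $b\ne1/2$.*

*(c) If the data are restricted to $V>0$, the limit is always stationary if and only if $b\ne1/2$.*

*In particular, the exceptions in (b) are exactly $\beta\in(0,1)\cup\{3/2\}$ among the $\beta$-divergences, and exactly $\alpha=1/2$ among the $\alpha$-divergences with $\alpha\ne0$.*

*Proof.* If (4) fails or $V>0$, Proposition 3 applies. Its part (b) gives $\ell_0'(Z^*;\Delta)\ge0$ for every feasible direction. By its part (a), a cell $(i,j)\in\Sigma$ satisfies
$$y_{ij}(Z^*+s\Delta)=s^2(\Delta_W\Delta_H)_{ij}.$$
These cells do not change along a direction in a single block, so $Z^*$ is blockwise stationary. If $b>1/2$, their losses change by $O(s^{2b})=o(s)$ along every direction. If $b<1/2$, there are no such cells by Proposition 3(c). This proves all the sufficiency claims.

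Theorem 1 gives the required counterexample under (4). It remains to give one with positive data when $b=1/2$.

Let $V$ be the $n\times n$ all-ones matrix, so that $\nu_{ij}=\nu:=1/(a-b)$. Choose $n$, and then $K$, such that
$$\sqrt{\lambda_1\tilde\lambda_1}<n\nu<\sqrt{K\lambda_1\tilde\lambda_1}.$$
Start from any constant positive matrices. The factors remain constant matrices. Write their entries as $x/\lambda_1$ and $z/\tilde\lambda_1$, and put $\theta=n\nu/(K\lambda_1\tilde\lambda_1)^{1/2}<1$.

Then $s^-_{ik}/\lambda_1=\theta\sqrt{z/x}$. Since $\gamma,\tilde\gamma\le2$,
$$x^+\le\theta^\gamma x^{1-\gamma/2}z^{\gamma/2}\le\theta^\gamma\max\{x,z\},\qquad z^+\le\theta^{\tilde\gamma}\max\{x^+,z\}.$$
Thus $Z^*=0$. Let the first column of $\Delta_W$ have entries $1/\lambda_1$, let the first row of $\Delta_H$ have entries $1/\tilde\lambda_1$, and set all other entries to zero. As $a>1/2$,
$$\ell'(0;\Delta)=2n-\frac{2n^2\nu}{\sqrt{\lambda_1\tilde\lambda_1}}<0.$$
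The limit is not stationary. ∎

**Remark 6** (Why $1/2$ is exceptional). Suppose $0<b<1$, and a row of $W$ and a column of $H$ grow from zero to size $s$. The fit in their common cell improves by order $s^{2b}$ if its data entry is positive, while the penalty grows by order $s$. For $b>1/2$, the penalty dominates. For $b<1/2$, the fit dominates strongly enough to prevent the iterates from reaching zero. At $b=1/2$, the two orders agree, and the outcome depends on how the mass is distributed among the components.

## V. Conclusion and Future Work

We have identified the $\alpha$-$\beta$ divergences with $\alpha\ne0$ for which the stationarity guarantee of [1] holds. The exceptional set does not depend on the regularization weights or on fixed damping of the exponent. For the exceptional divergences, no unconditional second-order guarantee is possible either.

Two questions remain. We do not know whether failure occurs on an open set of initializations for $\beta=3/2$. We also do not know whether, for $0<\beta<1$, it can have probability close to one under a standard random initialization without a mask.

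## Appendix A. Proof of Proposition 2

Let $\mathcal S=\{Z>0:\ell(Z)\le\ell(Z^0)\}$. This bounded set contains all iterates and half-iterates. If $b\le0$ and $v_{ij}>0$, then $y_{ij}$ is bounded away from zero on $\mathcal S$. If $a\le0$, this holds for every cell, because $V>0$.

When $a\notin(0,1)$, the quantities $s^+$ are therefore bounded on $\mathcal S$. When $0<a<1$, we have $w_{ik}h_{kj}y_{ij}^{a-1}\le(w_{ik}h_{kj})^a$. In both cases,
$$A_e\text{ is bounded on }\mathcal S,\quad\text{and }A_e\to0\text{ as }z_e\to0.\tag{7}$$
Define the residual $R(Z)=\max_e|\sqrt{A_e}-\sqrt{B_e}|$ and the decrease $\delta_t=\ell(Z^t)-\ell(Z^{t+1})$.

*Step 1: the decrease controls the step and the residual.* We claim that
$$\big\|\sqrt{Z^{t+1}}-\sqrt{Z^t}\big\|^2+R(Z^t)^2\le C\delta_t.\tag{8}$$
Substituting (1) into (3) gives $\delta_t\ge\sum_{i,k}A_{ik}\psi(r_{ik})$, with $\psi$ as in Lemma T-1. Hence
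$$\sum_{i,k}A_{ik}\big(r_{ik}^{s/2}-1\big)^2\le C\delta_t\qquad\text{for }s\in\{1,\ 1/\gamma,\ \vartheta_2\}.\tag{9}$$
Since $A_{ik}\ge\lambda_1w_{ik}$, the case $s=1$ bounds the change in $\sqrt W$. The case $s=1/\gamma$ bounds the residuals of the entries of $W$ at $Z^t$. The same argument bounds the change in $\sqrt H$ and the residuals of the entries of $H$ at $(W^{t+1},H^t)$. It remains to transfer the latter bounds to $Z^t$.

Put $T^\zeta_{ikj}=w_{ik}h_{kj}y_{ij}^{\zeta-1}$. Fix a cell, and use the notation $p_k,\bar r$ of Proposition 1. During the $W$-step, the squared change of the vector $\big((T^\zeta_{ikj})^{1/2}\big)_k$ is $y_{ij}^\zeta E_\zeta$, with $E_\zeta$ as in Lemma T-2.

Lemma T-2(a), with $\theta=\vartheta_2$, and (9) give $\mu_{ij}y_{ij}^aE_a\le C\delta_t$. We also have $\nu_{ij}y_{ij}^bE_b\le C\delta_t$. To see this, assume $\nu_{ij}>0$ and distinguish two cases.

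- If $b\notin(0,1)$, then $s^-$ is bounded on $\mathcal S$. Thus $B_{ik}\le CA_{ik}$, and Lemma T-2(a) applies in the same way.
- If $0<b<1$, then $\vartheta_1=b$. The remainder in the second Jensen inequality of Proposition 1 gives
$$\frac{\nu_{ij}y_{ij}^b}{b}\Big(\bar r^{\,b}-\sum_kp_kr_{ik}^b\Big)\le\delta_t.$$
Moreover,
$$B_{ik}\big(r_{ik}^{b/2}-1\big)^2=A_{ik}\big(r_{ik}^{\vartheta_2/2}-r_{ik}^{(\vartheta_2-b)/2}\big)^2\le A_{ik}\big(r_{ik}^{\vartheta_2/2}-1\big)^2.$$
The bound follows from Lemma T-2(b) and (9).

For the entry $z_e=h_{kj}$, we have
$$A_e=\sum_i\mu_{ij}T^a_{ikj}+\tilde\lambda_1h_{kj}+2\tilde\lambda_2h_{kj}^2,\qquad B_e=\sum_i\nu_{ij}T^b_{ikj}.$$
By the reverse triangle inequality, $\sqrt{A_e}$ and $\sqrt{B_e}$ change by at most $C\sqrt{\delta_t}$ during the $W$-step. This proves (8).

*Step 2: a Łojasiewicz inequality for $R$.* Let $\ell^*=\lim_t\ell(Z^t)$. If this value is attained, (8) shows that the sequence is eventually constant. Otherwise, consider
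$$\varphi(s)=\inf\{R(Z):Z\in\mathcal S,\ \ell(Z)=\ell^*+s\}.$$
The set $\mathcal S$ and the functions $\ell$ and $R$ on it are definable in the structure of Lemma T-3. Indeed, any logarithm in $\ell$ is evaluated only on a compact subinterval of $(0,\infty)$. The set of $s>0$ with a nonempty level set is definable and accumulates at zero. It therefore contains an interval $(0,s_0)$.

We claim that $\varphi(s)\ge cs^\theta$ near zero for some $\theta\in(0,1)$. If not, Lemma T-3 gives $\varphi(s)=O(s)$. It also gives a definable curve $Z(s)\in\mathcal S$, which is $C^1$ for small $s$, such that
$$\ell(Z(s))=\ell^*+s,\qquad R(Z(s))\le\varphi(s)+s=O(s).$$
Each entry satisfies $z_e(s)\sim c_es^{q_e}$, with $c_e>0$ and $q_e\ge0$. The definable function $sz_e'/z_e$ has an extended real limit, which equals $q_e$ by l'Hôpital's rule. Differentiation along the curve gives
$$1=\sum_e\frac{A_e-B_e}{s}\cdot\frac{sz_e'}{z_e}.$$
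Since $|A_e-B_e|\le R(2\sqrt{A_e}+R)$, the first factor in each term is bounded. If $q_e>0$, this factor tends to zero by (7). If $q_e=0$, the second factor tends to zero. The sum therefore tends to zero, a contradiction.

*Step 3: finite length.* Put $\epsilon_t=\ell(Z^t)-\ell^*$. Steps 1 and 2 give $\delta_t\ge c\epsilon_t^{2\theta}$ for large $t$. Thus
$$\sqrt{\delta_t}\le C\delta_t\epsilon_t^{-\theta}\le C\left(\epsilon_t^{1-\theta}-\epsilon_{t+1}^{1-\theta}\right).$$
The right side is summable. By (8), $\sqrt{Z^t}$ converges. Finally, $\ell(Z^*)\le\ell(Z^0)$ by lower semicontinuity. ∎

## Appendix B. Proof of Proposition 3

If $b\le0$, then $\Sigma=\emptyset$ because $\ell(Z^*)<\infty$. So $0<b<1$ whenever $\Sigma\ne\emptyset$.

*Part (a).* Every $d'_{ij}$ is bounded above on bounded subsets of $(0,\infty)$. This is clear if $a\ge1$. If $v_{ij}>0$, it follows because the derivative is negative near zero.

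Suppose $(i,j)\in\Sigma$ and $h^*_{kj}>0$. Then $w^*_{ik}=0$ and $d'_{ij}(y_{ij})h_{kj}\to-\infty$. Hence $\partial\ell/\partial w_{ik}\to-\infty$ along the iterates. The positive sequence $w^t_{ik}$ is eventually increasing, which contradicts $w^*_{ik}=0$. Thus column $j$ of $H^*$ vanishes. The argument for row $i$ of $W^*$ is symmetric.

Let $\mathcal I$ and $\mathcal J$ be the sets of rows and columns that meet $\Sigma$. By part (a), every cell with positive data in one of these rows or columns belongs to $\Sigma$.

*Part (b).* For a cell outside $\Sigma$, both $\mu_{ij}y^{a-1}$ and $\nu_{ij}y^{b-1}$ extend continuously to $y^*_{ij}$. Hence $\ell_0$ is continuously differentiable near $Z^*$.

If $i\notin\mathcal I$, the multiplier of $w_{ik}$ converges. Its limit is at most one because $w^t_{ik}$ is positive and bounded, and it equals one if $w^*_{ik}>0$. This gives the asserted conditions on $\partial\ell_0/\partial w_{ik}$.

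If $i\in\mathcal I$, then $w^*_{ik}=0$ and all cells of row $i$ outside $\Sigma$ have zero data. Thus $\partial\ell_0/\partial w_{ik}\ge\lambda_1$. The entries of $H$ are treated in the same way.

*Part (c).* Suppose that $0<b<1/2$ and $\Sigma\ne\emptyset$. We construct a quantity that tends to $-\infty$ but eventually increases. It is motivated by the monotonicity of normalized homogeneous functions in the Baum–Eagon inequality [20].

At a positive point, define
$$M=b\max_{(i,j)\in\Sigma,\ k}\log(w_{ik}h_{kj}),\qquad \Lambda=\min_{(i,j)\in\Sigma}\log\frac{\nu_{ij}y_{ij}^{b-a}}{\mu_{ij}},$$
$$U=\Big(\max_{i\in\mathcal I,\,k}\log w_{ik}-M\Big)_+,\qquad\tilde U=\Big(\max_{j\in\mathcal J,\,k}\log h_{kj}-M\Big)_+,$$
$$Q=(1-2b)M-b(U+\tilde U).$$
Along the iterates and half-iterates, $M\to-\infty$, $Q\to-\infty$ and $\Lambda\to\infty$. Below, $t$ is large and $O(1)$ is uniform in $t$.

Consider a $W$-step. Mark the new values by a superscript $+$, and put $\pi=M^+-M$. For $i\in\mathcal I$,
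$$\lambda_1w_{ik}\le A_{ik}\le Cw_{ik}+e^{-\Lambda}B_{ik}.\tag{10}$$
Here cells with zero data contribute at most $Cw_{ik}$, since they occur only when $a\ge1$.

Call a triple $(i,k,j)$ *dominant* if $(i,j)\in\Sigma$ and $b\log(w_{ik}h_{kj})\ge M-O(1)$. Since $y_{ij}\le Ke^{M/b}$, a dominant triple has $B_{ik}\ge ce^M$. With (10), this gives
$$\pi\ge b\log r_{ik}-O(1)\ge b\gamma\min\{M-\log w_{ik},\,\Lambda\}-O(1).\tag{11}$$
In particular, $\sigma_t:=\pi+b\gamma U$ is bounded below.

For every $i\in\mathcal I$ and every $k$, we also have
$$\lambda_1w_{ik}r_{ik}^{\vartheta_2}\le A_{ik}r_{ik}^{\vartheta_2}=B_{ik}r_{ik}^b\le\sum_j\nu_{ij}(w^+_{ik}h_{kj})^b\le Ce^{M^+}.$$
Put $\kappa=1/\vartheta_2\le1$. Taking logarithms gives the first of the inequalities
$$U^+\le(1-\kappa)(U+\pi_-)+O(1),\qquad\tilde U^+\le\tilde U+\pi_- .$$
The second holds because $H$ is unchanged. Since $(1-b\kappa)\gamma=\kappa$, they imply
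$$Q^+-Q\ge(1-2b)\pi_++(1-b\kappa)(b\gamma U-\pi_-)-O(1).$$
The quantity $b\gamma U-\pi_-$ is bounded below, and $1-b\kappa\ge1-2b>0$. Hence
$$Q^+-Q\ge(1-2b)\sigma_t-O(1).\tag{12}$$
Define $\tilde\sigma_t$ symmetrically for the following $H$-step. It is also bounded below and satisfies the analogue of (12).

We claim that $\sigma_t+\tilde\sigma_t\to\infty$. Otherwise, both terms are bounded along a subsequence. On this subsequence, take a triple attaining the maximum in the definition of $M$.

The left side of (11) is $-b\gamma U+O(1)$, and its right side is at least $-b\gamma U-O(1)$. Thus all its members agree up to $O(1)$. Since $\Lambda\to\infty$, we obtain
$$\log w_{ik}=M+U+O(1),\qquad b\log r_{ik}=\pi+O(1).$$
The triple is therefore still dominant after the $W$-step. Moreover, $\log h_{kj}=M/b-\log w_{ik}$, so
$$M^+-\log h_{kj}=(2-1/b)M+(1-b\gamma)U+O(1)\longrightarrow\infty .$$
Here we used $b<1/2$ and $b\gamma\le b/(1-b)<1$. Inequality (11) for the $H$-step now gives $\tilde\sigma_t\to\infty$, a contradiction.

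The claim and (12) show that $Q(Z^{t+1})-Q(Z^t)\to\infty$. This contradicts $Q(Z^t)\to-\infty$. ∎

## Appendix C. Proof of Proposition 4

Let $\ell_{\mathcal M}$ be the value of $\ell$ on $\mathcal M$, and let $\mathcal N$ be the closed $\epsilon$-neighborhood of $\mathcal M$ in the orthant. Decrease $\epsilon$ so that hypothesis (i) holds throughout $\mathcal F\cap\mathcal N$ and, on $\mathcal N$,
$$y_{ij}\ge c\ \text{ if }v_{ij}>0,\qquad\max_{j\in J_k}h_{kj}\ge c,\qquad\max_{i\in I_k}w_{ik}\ge c.$$
Then $\ell$ is continuous on $\mathcal N$. By compactness, there is $\delta>0$ such that $\ell\ge\ell_{\mathcal M}+3\delta$ at every point at distance exactly $\epsilon$ from $\mathcal M$ whose locked entries are at most $\delta$.

Allow only perturbations of the data that change the objective by less than $\delta$ on $\mathcal N$ and keep the positive data in a fixed compact subset of $(0,\infty)$. All constants below are uniform over these perturbations.

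Consider a positive point of $\mathcal N$ whose free entries are at least $m\le1$ and whose locked entries are at most $x$. We estimate the multipliers for $W$. The estimates for $H$ are symmetric.

*Locked entries.* If $w_{ik}$ is locked, maximality gives $j\in J_k$ with $v_{ij}=0$. This cell lies in none of the rectangles. Every product in $y_{ij}$ therefore contains a locked entry, and $y_{ij}\le Cx$. Since $h_{kj}$ is free, $s^+_{ik}\ge cx^{a-1}m$. Also $s^-_{ik}\le C$, so
$$r_{ik}\le\left(Cx^{1-a}/m\right)^\gamma.\tag{13}$$

*Free entries.* If $w_{ik}$ is free, then $s^-_{ik}\ge c$. For each $j$ with $v_{ij}=0$, the entry $h_{kj}$ is locked, and
$$y_{ij}^{a-1}h_{kj}\le w_{ik}^{a-1}h_{kj}^a\le x^a/m.$$
All other terms in the denominator of the update are bounded. Hence there is $\rho\in(0,1)$, valid for both factors, such that
$$r_{ik}\ge\rho\qquad\text{whenever }x^a\le m.\tag{14}$$

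Put $P=2/\min\{a,1-a\}$ and $\tau_t=\tau_0\rho^t$. Let $\mathcal O$ consist of the positive points at distance less than $\epsilon$ from $\mathcal M$ such that $\ell<\ell_{\mathcal M}+\delta$, all free entries exceed $\tau_0$, and all locked entries are below $\tau_0^P$. This set is open. It is nonempty for small $\tau_0$: add $2\tau_0$ to the free entries and $\tau_0^P/2$ to the locked entries of a point of $\mathcal M$.

For $Z^0\in\mathcal O$, we prove by induction that $Z^t$ is at distance less than $\epsilon$ from $\mathcal M$, its free entries are at least $\tau_t$, and its locked entries are at most $\tau_t^P$.

In each half-step of iteration $t$, use $m=\tau_{t+1}$ and $x=\tau_t^P$. Then
$$\frac{\max\{x^a,x^{1-a}\}}m\le\frac{\tau_t^2}{\tau_{t+1}}\le\frac{\tau_0}\rho .$$
For small $\tau_0$, (13) and (14) show that locked multipliers are at most $\rho^P$ and free multipliers are at least $\rho$. This gives the required bounds for the updated factor, and the same $m$ and $x$ remain valid after the half-step.

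Along the segment of the half-step, the locked entries are at most $\tau_0^P\le\delta$. By Proposition 1, the possibly perturbed objective stays below $\ell_{\mathcal M}+2\delta$ on this segment. By the choice of $\delta$, the segment cannot reach distance $\epsilon$ from $\mathcal M$. This completes the induction. The locked entries tend to zero because $\tau_t\to0$. ∎

## Appendix D. Technical Lemmas

**Lemma T-1.** *Let $\vartheta_1\le1\le\vartheta_2$, with $\vartheta_1<\vartheta_2$. Put $m=\max\{\vartheta_2,\vartheta_2-\vartheta_1\}$ and*
$$\psi(r)=r^{\vartheta_2-\vartheta_1}h(r,\vartheta_1)-h(r,\vartheta_2).$$
*Then $\psi(r)\ge c(r^{s/2}-1)^2$ for all $r>0$ and $0<s\le m$.*

*Proof.* We have $\psi(1)=0$ and
$$\psi'(r)=(\vartheta_2-\vartheta_1)\,r^{\vartheta_2-\vartheta_1-1}h(r,\vartheta_1).$$
Thus $\psi$ decreases on $(0,1)$, increases on $(1,\infty)$, and has $\psi''(1)>0$. Also $\psi'(r)\ge cr^{m-1}$ for $r\ge2$. It follows that $\psi(r)/(r^{m/2}-1)^2$ is bounded away from zero. Finally, $|r^{s/2}-1|$ is nondecreasing in $s>0$. ∎

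**Lemma T-2.** *Let $p$ be a positive probability vector and let $r_k>0$. Put $\bar r=\sum_kp_kr_k$, $q_k=p_kr_k/\bar r$ and $E_\zeta=\|\bar r^{\,\zeta/2}\sqrt q-\sqrt p\|^2$.*

*(a) Suppose that $\theta\ge\max\{\zeta,1\}$, and that either $\zeta>0$ or $\bar r\ge r_0>0$. Then $E_\zeta\le C\sum_kp_k(r_k^{\theta/2}-1)^2$.*

*(b) If $0<\zeta<1$, then*
$$E_\zeta\le C\Big[\sum_kp_k\big(r_k^{\zeta/2}-1\big)^2+\bar r^{\,\zeta}-\sum_kp_kr_k^\zeta\Big].$$
*The constants depend only on $\zeta$ and, where used, $r_0$.*

*Proof.* (a) Denote the sum on the right by $\epsilon^2$, and put $u=\sqrt{\bar r}$. Since $\theta\ge1$, we have $\|u\sqrt q-\sqrt p\|\le\epsilon$. Hence $|u-1|\le\epsilon$ and $\sqrt{E_\zeta}\le|u^\zeta-1|+2\epsilon$.

If $u\le2$, the hypotheses give $|u^\zeta-1|\le C|u-1|$. If $u>2$, then $\epsilon>1$, and Jensen's inequality gives
$$0<u^\zeta\le u^\theta\le\Big(\sum_kp_kr_k^\theta\Big)^{1/2}\le1+\epsilon.$$
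In this case, $|u^\zeta-1|\le\epsilon$.

(b) We use the refined Young inequality [21]:
$$(1-\zeta)p_k+\zeta q_k-p_k^{1-\zeta}q_k^\zeta\ge\min\{\zeta,1-\zeta\}\big(\sqrt{p_k}-\sqrt{q_k}\big)^2.$$
Note that $p_kr_k^\zeta=\bar r^{\,\zeta}p_k^{1-\zeta}q_k^\zeta$, and that $p_k^{1-\zeta}q_k^\zeta$ lies between $p_k$ and $q_k$. Therefore
$$\sum_k\Big(\sqrt{\bar r^{\,\zeta}q_k}-\sqrt{p_kr_k^\zeta}\Big)^2\le\bar r^{\,\zeta}\|\sqrt q-\sqrt p\|^2\le\frac{\bar r^{\,\zeta}-\sum_kp_kr_k^\zeta}{\min\{\zeta,1-\zeta\}}.$$
The triangle inequality completes the proof. ∎

**Lemma T-3** ([22], [23]). *Consider the real field expanded by restricted analytic functions and all real power functions. In this structure:*

*(a) Every definable subset of $\mathbb R$ is a finite union of points and intervals.*

*(b) Every definable family of nonempty sets has a definable selection.*

*(c) Every definable $f:(0,s_0)\to\mathbb R$ is $C^1$ and monotone near zero. Either it vanishes near zero, or $f(s)\sim c_0s^q$ as $s\downarrow0$ for some real $q$ and $c_0\ne0$.*
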